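# Sherali–Adams relaxations approximately dominate state-merging decision diagrams on problems of bounded arity

Claude

*Autonomous unpublished manuscript*

**Abstract** Relaxed decision diagrams serve as an alternative to linear programming relaxations, but little is known about how the two kinds of bound compare. This paper compares them on every instance of maximizing a sum of terms that each depend on at most $r$ of the $n$ variables, for fixed $r$. The diagrams are those compiled by merging states, where a state is a residual objective and a merge is paid for term by term. We prove that the bound of any such diagram with $S$ nodes is matched, up to $\varepsilon$ times the total weight of the instance, by level $O(\varepsilon^{-2}\log^3 n\,\log S)$ of the Sherali–Adams hierarchy. If the variable ordering may depend on the path, as in branch-and-bound, then $\log^7 S$ replaces $\log S$. For packing problems with bounded row and column sizes, the error becomes a factor $1+\varepsilon$. The converse fails: on some maximum cut instances, a constant level proves a bound close to half of the edges, while such diagrams need $2^{\Omega(n)}$ nodes to prove that even a small constant fraction of the edges must remain uncut.

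**Keywords** Decision diagrams · Node merging · Sherali–Adams hierarchy · Branch-and-bound · Constraint optimization problems

## 1 Introduction

A *relaxed decision diagram* bounds the optimal value of a discrete problem by the length of a longest path in a graph of limited size [3, 6]. It is usually compiled from a dynamic programming model, and nodes are *merged* whenever a layer grows too large. Relaxed decision diagrams (DDs) take the place of the linear programming (LP) relaxation in a branch-and-bound method that has performed well on maximum cut, maximum 2-satisfiability and maximum independent set [7, 14]. A survey is given in [8].

Bergman and Cire [5] asked how large a relaxed DD must be to deliver a given bound. For linear objectives they showed that any valid bound is attained by a diagram of pseudo-polynomial width, namely one that encodes the bound as a constraint. Writing down that diagram requires knowing that the bound is valid. The result therefore leaves open what can be proved by diagrams whose validity comes from their construction. The same paper draws a parallel between tightening a DD and adding cutting planes, and defers bound tightening for nonlinear objectives. These points lead to one question: how strong is the bound of a compiled DD, measured against linear programming?

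This paper answers the question, up to a small error, for objectives that are sums of terms of bounded arity. We study *merged DDs*, in which each node stores a residual objective and each arc pays, term by term, for any change made to it. There are three contributions.

First, we prove that for every instance $f$ and every merged DD $B$ with $S$ nodes,

$$\mathrm{SA}_K(f)\le z(B)+\varepsilon\|f\|\qquad\text{for some }K=O(\varepsilon^{-2}\log^3 n\,\log S).$$

Here $z(B)$ is the bound of the diagram, $\mathrm{SA}_K(f)$ is the level-$K$ Sherali–Adams bound [21], and $\|f\|$ is the total weight of the terms. Nothing is assumed about the weights, the degrees, the variable ordering or the choice of nodes to merge. When different paths may use different orderings, the statement holds with $\log^7S$. Thus one LP of quasi-polynomial size nearly matches the best of all merged DDs of polynomial size.

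Second, we show that the domination is strict. There are maximum cut instances on which a constant level of the hierarchy is nearly exact, while all merged DDs with at most $2^{cn}$ nodes are off by a factor close to 2.

Finally, we apply the first result to DD-based branch-and-bound, and to cuts and bound tightening for sparse packing problems.

To our knowledge, no instance-by-instance simulation of merged DDs by an LP hierarchy was known. The closest work is that of Cornuéjols and Dubey [11], who compare branch-and-bound *trees* with lift-and-project. They bound the strength of trees of small height, and show that small trees can be exact when polynomial-size Sherali–Adams relaxations are not. Our diagrams have height $n$ and can have exponentially many paths. Sherali–Adams relaxations are exact at a level given by the treewidth [23], but instances with small DDs can have treewidth $n-1$. Chan et al. [9] and Kothari et al. [16] compare the hierarchy with arbitrary LP formulations. Their results concern worst-case ratios of polytopes that do not depend on the instance, whereas a DD is built for the instance at hand. Exponential lower bounds are known for related models of enumeration [1, 10], and for diagrams that represent a solution set exactly [2] or approximately [12].

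Several ingredients of the proof are borrowed. Conditioning a fractional solution on a random sample is familiar from work on dense instances and global correlation [4, 13]. Conditioning recursively along a balanced decomposition appears in [15, 17]. We also use the double-sample argument of Vapnik and Chervonenkis [22] and the halving argument of online learning [18]. The new elements are a truncation that describes each stretch of a path by one of only $S^2$ bounded functions, and a random walk through the diagram that exploits this description.

Section 2 defines the two kinds of bound. Section 3 introduces the truncation, and Section 4 proves the simulation theorem. Section 5 proves the separation, Section 6 gives the applications, and Section 7 concludes.

## 2 Fundamentals of merged decision diagrams

Consider variables $x_1,\dots,x_n$, $n\ge2$, with a finite domain $D$, and fix an *arity* $r$. A *scope* is a nonempty set $T\subseteq[n]$ with $|T|\le r$. A *table* on $T$ is a function $\varphi:D^T\to\mathbb R$, and its *oscillation* is $\operatorname{osc}(\varphi)=\max\varphi-\min\varphi$.

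A *state* is a family $g=(g_T)$ with one table for each scope, and we write $g(x)=\sum_Tg_T(x_T)$. Sums and inequalities between states are understood entry by entry. Tables indexed by sets of more than $r$ variables are zero.

An instance is a state $f$, and the goal is to maximize $f(x)$ over $D^n$. Its *total weight* is

$$\|f\|=\sum_T\operatorname{osc}(f_T).$$

For maximum cut and maximum satisfiability with nonnegative weights, $\|f\|$ is at most twice the optimal value. Hard constraints are treated in Section 6.2. Logarithms are in base 2 unless written $\ln$.

### 2.1 Sherali–Adams bounds

A *pseudo-distribution* $m$ of *level* $K\ge r$ consists of a probability distribution $m_X$ on $D^X$ for each $X\subseteq[n]$ with $|X|\le K$, such that these distributions agree on common variables. For a function $\varphi$ of at most $K$ variables, $\langle m,\varphi\rangle$ is its expectation. For a state $g$ we put $\langle m,g\rangle=\sum_T\langle m,g_T\rangle$. The *Sherali–Adams bound* is

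$$\mathrm{SA}_K(f)=\max\{\langle m,f\rangle : m\text{ has level }K\}.$$

It is an upper bound on $\max f$, it is nonincreasing in $K$, and it is the value of an LP of size $(n|D|)^{O(K)}$.

To *fix* a set $U$ of variables in $m$ means to draw $\sigma$ from $m_U$ and to condition on it. The result $m'$ is defined by letting $m'_X$ be the marginal on $X$ of $m_{X\cup U}(\,\cdot\mid x_U=\sigma)$. It is a pseudo-distribution of level $K-|U|$, and $\mathbb E\,m'_X=m_X$.

### 2.2 Merged diagrams

A *merged DD* for $f$ is a rooted acyclic digraph $B$ in which each node $u$ has a set $F(u)$ of *free* variables and a state $g^u$. The table $g^u_T$ is zero unless $T\subseteq F(u)$. The root has free set $[n]$ and state $f$.

Each node $u$ that is not a leaf has a *branching variable* $i\in F(u)$ and one outgoing arc for each $d\in D$. The arc $a=(u,u')$ with label $d$ satisfies $F(u')=F(u)\setminus\{i\}$, and its value satisfies

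$$v(a)\ge g^u_{\{i\}}(d)+\sum_{T\subseteq F(u')}\delta_T(a),\qquad \delta_T(a):=\max\Big(g^u_T+g^u_{T\cup\{i\}}(\cdot,d)-g^{u'}_T\Big). \tag{1}$$

The tables $g^u_T+g^u_{T\cup\{i\}}(\cdot,d)$ form the exact successor state. Condition (1) allows the arc to lead to *any* other state, provided that it pays for the worst case in each table.

Each leaf $u$ has a value $\beta(u)\ge\mathrm{SA}_\kappa(g^u)$, where $\kappa\ge r$ is the *leaf level* of $B$. An ordinary DD has a single leaf, the terminal, with $F=\emptyset$ and $\beta=0$, and we then take $\kappa=r$. Other leaves model subproblems that are closed by an LP bound.

The *bound* $z(B)$ is the maximum, over root–leaf paths, of the sum of the arc values and the leaf value. By (1), $v(a)+g^{u'}(x)\ge g^u(x)$ whenever $x_i=d$, and hence $z(B)\ge\max f$. The *size* $S$ of $B$ is its number of nodes, and throughout we write

$$\lambda=\log(2S).$$

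The diagram is *ordered* if all paths branch on the variables in the same order. An ordered diagram of width $w$ has $S\le(n+1)w$.

As an illustration, take maximum cut with nonnegative weights. Once some vertices are placed, the residual objective consists of the edges between free vertices and one unary table for each free vertex $j$. The model of [7] shifts this table to have minimum zero and stores $s_j=g_{\{j\}}(1)-g_{\{j\}}(0)$. A merge replaces $s_j$ by a number $s_j'$ between $0$ and $s_j$, and adds $|s_j|-|s'_j|$ to the incoming arcs. This is exactly the payment required by (1). The maximum 2-satisfiability model of [7] has the same form.

## 3 Increments of merged diagrams

The states of a merged DD can be arbitrarily large and can change arbitrarily along an arc. This section replaces the change of state between two nodes by a bounded quantity that still accounts for the arc values. We assume $\|f\|>0$, since otherwise $f$ is constant.

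For a table $\varphi$ and $A\ge0$, define the *truncation*

$$[\varphi]_A=\min\{\varphi,\ \min\varphi+A\}.$$

**Lemma 1** *The table $[\varphi]_A$ is the largest table $\psi$ with $\psi\le\varphi$ and $\operatorname{osc}(\psi)\le A$. Consequently, $[\varphi]_A+[\varphi']_{A'}\le[\varphi+\varphi']_{A+A'}$.*

*Proof* The truncation has both properties. Any $\psi$ with both properties satisfies $\psi\le\min\psi+A\le\min\varphi+A$, and so $\psi\le[\varphi]_A$. For the second statement, the left-hand side is at most $\varphi+\varphi'$ and has oscillation at most $A+A'$. □

Let $A_T(u)$ be the sum of $\operatorname{osc}(f_e)$ over the scopes $e$ with $e\cap F(u)=T$.

**Lemma 2** *Replacing every table $g^u_T$ by $[g^u_T]_{A_T(u)}$, with the arc and leaf values unchanged, yields a merged DD for $f$.*

*Proof* Denote the new states by $\bar g^u$. The root state is unchanged, and the leaf values remain valid because $\bar g^u\le g^u$.

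Consider an arc $a=(u,u')$ that sets $x_i=d$, and a scope $T\subseteq F(u')$. The table $\bar g^u_T+\bar g^u_{T\cup\{i\}}(\cdot,d)-\delta_T(a)$ is at most $g^{u'}_T$. Its oscillation is at most $A_T(u)+A_{T\cup\{i\}}(u)=A_T(u')$. By Lemma 1 it is at most $\bar g^{u'}_T$. Hence no term on the right-hand side of (1) increases. □

From now on we assume that $\operatorname{osc}(g^u_T)\le A_T(u)$. Define weights

$$\omega_{i,T}=\sum_{e\supseteq T\cup\{i\}}\operatorname{osc}(f_e)+\mathbf 1[T=\{i\}]\,\frac{\|f\|}{n},\qquad \omega(R,T)=\sum_{i\in R}\omega_{i,T},\qquad \omega(R)=\sum_T\omega(R,T),$$

and let $W=\omega([n])$. A scope $e$ contributes to at most $r(2^r-1)$ pairs $(i,T)$. Therefore

$$W\le r2^r\|f\|\qquad\text{and}\qquad\omega(\{i\})\ge\frac{W}{r2^rn}\quad\text{for all }i. \tag{2}$$

For nodes $u,u'$ with $u'$ reachable from $u$ (possibly $u'=u$), put $R(u,u')=F(u)\setminus F(u')$. The *increment* from $u$ to $u'$ is the state $p^{uu'}$ with tables

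$$p^{uu'}_T=\big[g^{u'}_T-g^u_T\big]_{\omega(R(u,u'),T)}.$$

It does not depend on the path taken from $u$ to $u'$, so there are at most $S^2$ increments.

**Lemma 3** *Increments have the following properties.*

*(a) $p^{uu'}\le g^{u'}-g^u$, and $\operatorname{osc}(p^{uu'}_T)\le\omega(R(u,u'),T)$ for every $T$.*

*(b) $p^{uu'}+p^{u'u''}\le p^{uu''}$.*

*(c) If the arc $a=(u,u')$ sets $x_i=d$, and $m$ is a pseudo-distribution under which $x_i=d$ with probability one, then $v(a)+\langle m,p^{uu'}\rangle\ge0$.*

*Proof* Parts (a) and (b) follow from Lemma 1, since $R(u,u'')$ is the disjoint union of $R(u,u')$ and $R(u',u'')$.

For (c), write $p=p^{uu'}$. There are three kinds of scope $T$.

- If $T\not\subseteq F(u)$, then $p_T=0$.
- If $i\in T\subseteq F(u)$, then $g^{u'}_T=0$ and $\operatorname{osc}(g_T^u)\le A_T(u)\le\omega_{i,T}$. Hence $p_T=-g^u_T$.
- If $T\subseteq F(u')$, the table $g^u_{T\cup\{i\}}(\cdot,d)-\delta_T(a)$ is at most $g^{u'}_T-g^u_T$ and has oscillation at most $A_{T\cup\{i\}}(u)\le\omega_{i,T}$. By Lemma 1 it is at most $p_T$.

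Apply $m$ and add. Since $\langle m,g^u_{T\cup\{i\}}\rangle=\langle m,g^u_{T\cup\{i\}}(\cdot,d)\rangle$, these terms cancel, leaving

$$\langle m,p\rangle\ge-g^u_{\{i\}}(d)-\sum_{T\subseteq F(u')}\delta_T(a)\ge-v(a).\qquad\square$$

## 4 Quality of merged diagrams in terms of bounds

The main result is the following.

**Theorem 1** *For every $r$ there is a constant $C_r$ with the following property. Let $f$ be an instance of arity $r$ on $n$ variables, let $B$ be a merged DD for $f$ of size $S$ and leaf level $\kappa$, and let $0<\varepsilon\le1$. Then*

$$\mathrm{SA}_K(f)\le z(B)+\varepsilon\|f\|$$

*for every $K\ge\kappa+C_r\,\varepsilon^{-2}\log^3n\,\log^{7}(2S)$. If $B$ is ordered, this holds for every $K\ge\kappa+C_r\,\varepsilon^{-2}\log^3n\,\log(2S)$.*

The proof turns a pseudo-distribution into a random path of $B$ with almost the same value. A pseudo-distribution can be conditioned on only a few variables, so the walk must keep forgetting what it has drawn. Section 4.1 shows that, once a small sample has been fixed, no increment is much affected by fixing or forgetting further variables. Section 4.2 describes the walk, and Section 4.3 decides when it samples and forgets.

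### 4.1 Sampling

We use a standard maximal inequality; see Massart [19].

**Lemma 4** *Let $\Gamma\subseteq\mathbb R^k$ be a nonempty finite set of vectors of Euclidean norm at most $\rho$, and let $\theta_1,\dots,\theta_k$ be independent uniform signs. Then $\mathbb E\max_{\gamma\in\Gamma}\sum_j\theta_j\gamma_j\le\rho\sqrt{2\ln|\Gamma|}$.*

Let $k\ge1$ be an integer and let $H\subseteq[n]$ be nonempty. An *$H$-sample* is a sequence $Y=(T_1,\dots,T_k)$ of independent scopes, each equal to $T$ with probability $\omega(H,T)/\omega(H)$. Let $\mathcal Q_H$ be the set of increments $p^{uu'}$ with $R(u,u')\subseteq H$.

**Lemma 5** *Let $m$ have level at least $4rk$. Draw an $H$-sample $Y$ and fix all its variables in $m$, obtaining $m'$. There is a random variable $\Psi\ge0$, determined by $Y$ and the values drawn, with the following properties.*

*(a) $\mathbb E\,\Psi\le2\,\omega(H)\sqrt{\lambda/k}$.*

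*(b) For every outcome $m'$ and every set $U$ of at most $rk$ variables, the pseudo-distribution $m''$ obtained by fixing $U$ in $m'$ satisfies*

$$\mathbb E\max_{p\in\mathcal Q_H}\langle m''-m',p\rangle\le2\Psi,$$

*where the expectation is over the values drawn on $U$.*

*Proof* Adding a constant to a table of $p$ does not change $\langle m''-m',p\rangle$. By Lemma 3(a), we may therefore assume that $0\le p_T\le\omega(H,T)$ for all $p\in\mathcal Q_H$. Define

$$\hat p(Y,x)=\frac{\omega(H)}{k}\sum_{j=1}^k\frac{p_{T_j}(x_{T_j})}{\omega(H,T_j)}.$$

Let $Y'=(T_1',\dots,T_k')$ be an independent $H$-sample. The function

$$Z_{Y,Y'}(x)=\max_{p\in\mathcal Q_H}\big|\hat p(Y',x)-\hat p(Y,x)\big|$$

depends on at most $2rk$ variables. Put $\Psi=\mathbb E_{Y'}\langle m',Z_{Y,Y'}\rangle$.

We first prove (b). Let $m^*$ be $m'$ or $m''$, both of which have level at least $2rk$. Under $m^*$, the function $\hat p(Y,\cdot)$ equals a constant $c_p$, and this constant is the same in both cases. Also, $\langle m^*,p\rangle=\mathbb E_{Y'}\langle m^*,\hat p(Y',\cdot)\rangle$. On the variables of $Y$ and $Y'$, $m^*$ is a true distribution, and so

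$$\max_p|\langle m^*,p\rangle-c_p|\le\mathbb E_{Y'}\langle m^*,Z_{Y,Y'}\rangle .$$

For $m^*=m'$ the right-hand side is $\Psi$. For $m^*=m''$ its expectation over the values on $U$ is $\Psi$. The triangle inequality gives (b).

For (a), averaging over the values drawn gives $\mathbb E\Psi=\mathbb E_{Y,Y'}\langle m,Z_{Y,Y'}\rangle$. Write

$$\hat p(Y',x)-\hat p(Y,x)=\sum_{j=1}^k\gamma_{p,j}(x),$$

where $\gamma_{p,j}$ collects the terms of $T_j'$ and $T_j$. Then $|\gamma_{p,j}|\le\omega(H)/k$. Exchanging $T_j$ with $T'_j$ preserves the law of $(Y,Y')$ and negates $\gamma_{p,j}$. Hence

$$\mathbb E\Psi=\mathbb E_{Y,Y'}\Big\langle m,\ \mathbb E_\theta\max_p\Big|\sum_j\theta_j\gamma_{p,j}\Big|\Big\rangle .$$

For each $x$, apply Lemma 4 to the at most $2S^2$ vectors $\pm\gamma_p(x)$. The inner expectation is at most $\omega(H)\sqrt{2\ln(2S^2)/k}\le2\,\omega(H)\sqrt{\lambda/k}$. □

### 4.2 A random walk through the diagram

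Algorithm 1 moves a *current node* down the diagram by means of nested *visits* and single *steps*. A visit fixes a sample and passes the resulting pseudo-distribution to each of its children. Whatever a child fixes is forgotten when that child ends.

**Algorithm 1** Random walk

```
procedure STEP(m)
    fix the branching variable of the current node in m
    follow the arc labelled with the value drawn

procedure VISIT(H, m)
    draw an H-sample and fix its variables in m, obtaining m'
    until the schedule ends this visit, do one of the following:
        VISIT(H', m')  for a nonempty H' ⊆ H
        STEP(m')       allowed only if the branching variable is in H
```

A *schedule* is a rule that makes these choices from the history of the walk. The walk starts at the root with VISIT$([n],m)$, and this top visit must end at a leaf. A schedule has *type* $(h,b,L)$ if, in every run:

- visits are nested at most $h$ deep;
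- each visit has at most $b$ children;
- the sum of $\omega(H)$ over all visits is at most $L$.

**Lemma 6** *If $B$ has a schedule of type $(h,b,L)$, then for all integers $k\ge1$ and $K\ge\kappa+(h+3)rk$,*

$$z(B)\ge\mathrm{SA}_K(f)-4bL\sqrt{\lambda/k}.$$

*Proof* Run the walk with an optimal pseudo-distribution $m$ of level $K$. Every visit receives a pseudo-distribution of level at least $K-(h-1)rk\ge\kappa+4rk$, so Lemma 5 applies to it.

For a visit or step $I$, let $m_I$ be the pseudo-distribution just after $I$ fixes its variables. Let $v_I$ be the total value of the arcs traversed during $I$, and let $p_I$ be the increment between its first and last node. For a child $J$ of a visit $I$, put

$$\xi_J=\langle m_J-m_I,\,p_J\rangle .$$

*Claim 1. For every $I$, we have $v_I+\langle m_I,p_I\rangle\ge-\sum_J\xi_J$, where $J$ ranges over the proper descendants of $I$.*

For a step this is Lemma 3(c). For a visit, Lemma 3(b) gives

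$$v_I+\langle m_I,p_I\rangle\ge\sum_{J\text{ child}}\big(v_J+\langle m_I,p_J\rangle\big)=\sum_{J\text{ child}}\big(v_J+\langle m_J,p_J\rangle-\xi_J\big).$$

The claim follows by induction.

*Claim 2. The sum of all $\xi_J$ has expectation at most $4bL\sqrt{\lambda/k}$.*

Index the possible visits and steps by their addresses in a tree of depth $h$ and branching at most $b$. Whether an address is used is decided before any draw is made there.

Let $I$ be a visit with set $H_I$, and let $\Psi_I$ be given by Lemma 5. Every variable branched on during $I$ lies in $H_I$. Thus each child $J$ has $p_J\in\mathcal Q_{H_I}$, and

$$\xi_J\le\max_{p\in\mathcal Q_{H_I}}\langle m_J-m_I,p\rangle.$$

The pseudo-distribution $m_J$ arises from $m_I$ by fixing at most $rk$ variables. Condition on everything that precedes the drawing of their values. By Lemma 5(b), the conditional expectation of $\xi_J$ is at most $2\Psi_I$. Summing over addresses gives $\mathbb E\sum_J\xi_J\le2b\,\mathbb E\sum_I\Psi_I$.

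Next, condition on everything that precedes the sample of $I$. By Lemma 5(a),

$$\mathbb E\sum_I\Psi_I\le2\sqrt{\lambda/k}\ \mathbb E\sum_I\omega(H_I)\le2L\sqrt{\lambda/k}.$$

This proves Claim 2.

Now let $I$ be the top visit and let $u$ be the leaf where it ends. Since $m_I$ has level at least $\kappa$, we have $\beta(u)\ge\langle m_I,g^u\rangle$. By Lemma 3(a), $g^u\ge f+p_I$. Claim 1 then gives

$$z(B)\ge v_I+\beta(u)\ge\langle m_I,f\rangle+v_I+\langle m_I,p_I\rangle\ge\langle m_I,f\rangle-\sum_J\xi_J .$$

Take expectations, and use Claim 2 together with $\mathbb E\langle m_I,f\rangle=\mathrm{SA}_K(f)$. □

### 4.3 Schedules

**Lemma 7** *Every ordered merged DD has a schedule of type $(h,2,hW)$, where $h=\lceil\log n\rceil$.*

*Proof* Each set $H$ is an interval of the ordering. A visit splits its interval into two halves whose sizes differ by at most one, and treats them in turn. A half of size one is treated by a step, and a larger half by a visit. All open visits end when a leaf is reached. The intervals at any one depth are disjoint, so their weights sum to at most $W$. □

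In a diagram that is not ordered, the walk does not know which variables come next. It predicts them by a majority vote among the nodes that it can still reach. Each wrong prediction halves the number of those nodes.

**Lemma 8** *Every merged DD has a schedule of type $(h,\,10\lambda^2,\,4\lambda hW)$, where $h=\lfloor\log(r2^{r+2}n)\rfloor$.*

*Proof* Let the top visit have depth $0$, and put $W_j=W/(2\lambda)^j$. Call a node *live* for $H$ if it is not a leaf and its branching variable is in $H$. A visit of depth $j$ with set $H$ chooses its children by Algorithm 2, in which $u$ always denotes the current node.

**Algorithm 2** Schedule for a visit of depth $j$ with set $H$

```
1: while u is live for H do                               ▷ a round
2:     N ← {u' reachable from u : ω(R(u,u')) ≤ W_{j+1}}
3:     while u is live for H and u ∈ N do                 ▷ a phase
4:         C ← {u' ∈ N : u' is reachable from u}
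5:         H' ← {i ∈ H ∩ F(u) : i ∉ F(u') for more than half of the u' ∈ C}
6:         if H' ≠ ∅, make a visit of depth j+1 with set H'
7:         if u is live for H, make a step
```

Every phase either makes a step or ends the visit. The top visit ends only at a leaf.

*Weights and depth.* In line 5, each $u'\in C$ has $\omega(R(u,u'))\le W_{j+1}$. Each $i\in H'$ belongs to more than half of the sets $R(u,u')$. Hence $\omega(H')\le2W_{j+1}$, and every visit of depth $j$ has $\omega(H)\le2W_j$. Since $H$ is nonempty and $\lambda\ge1$, inequality (2) gives $2^j\le r2^{r+1}n$. There are therefore at most $h$ depths.

*Phases in a round.* After line 6, the current node is not live for $H'$. A step in line 7 thus branches on a variable $i\in H\setminus H'$ that was free at the start of the phase. At most half of the nodes of $C$ have $i\notin F(u')$, and only such nodes remain reachable after the step. So $|C|$ at least halves from one phase to the next. Since $1\le|C|\le S$, a round has at most $\lambda$ phases.

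*Children of a visit.* Every round except the last one of its visit ends outside $N$, and so branches on variables of total weight more than $W_{j+1}$. A visit that branches on variables of total weight $\rho$ therefore has at most $\lambda(1+\rho/W_{j+1})$ phases. Each phase has at most two children, and $\rho\le2W_j=4\lambda W_{j+1}$. The number of children is at most $2\lambda(1+4\lambda)\le10\lambda^2$.

*Total weight.* Let $n_j$ be the number of visits of depth $j$. These visits branch on disjoint sets of variables, so $n_{j+1}\le\lambda(n_j+W/W_{j+1})$. Equivalently,

$$n_{j+1}W_{j+1}\le\tfrac12\,n_jW_j+\lambda W .$$

Since $n_0W_0=W$, induction gives $n_jW_j\le2\lambda W$. The sets of the visits of depth $j$ thus have total weight at most $4\lambda W$. □

*Proof of Theorem 1* If $B$ is ordered, Lemmas 6 and 7 bound the error by $8hW\sqrt{\lambda/k}$. By (2), this is at most $\varepsilon\|f\|$ for some $k=O_r(\varepsilon^{-2}h^2\lambda)$.

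In general, Lemmas 6 and 8 bound the error by $160\,hW\lambda^{3}\sqrt{\lambda/k}$. This is at most $\varepsilon\|f\|$ for some $k=O_r(\varepsilon^{-2}h^2\lambda^7)$.

In both cases $h=O_r(\log n)$, and the level required is $\kappa+(h+3)rk$. □

### 4.4 Tightness

The error term cannot be removed. Maximum cut on the complete graph has an exact ordered merged DD of width at most $n+1$, since the state depends only on how many vertices have been placed on each side. For even $K\le n$, give every $K$-set of vertices the uniform distribution on its balanced cuts. This defines a pseudo-distribution that cuts a fraction $\frac12+\frac1{2(K-1)}$ of the edges. The optimal fraction is at most $\frac12+\frac1{2(n-1)}$. The level must therefore be $\Omega(\min\{1/\varepsilon,n\})$.

The factor $\log S$ is also needed. We use the following theorem of Schoenebeck [20], who proved it for the stronger Lasserre hierarchy.

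**Lemma 9** *For every $\eta>0$ there is $\alpha>0$ such that, for all large $n$, some 3-CNF formula on $n$ variables has the following properties. If $M$ is its number of clauses and $f$ counts the satisfied clauses, then $\max f\le(7/8+\eta)M$ and $\mathrm{SA}_{\lfloor\alpha n\rfloor}(f)=M$.*

The complete search tree is an exact ordered merged DD for such a formula, with $\log S\le n+1$. Matching it within $\varepsilon\|f\|$, for a fixed $\varepsilon<1/8-\eta$, takes level $\Omega(\log S)$. For such $\varepsilon$, the ordered case of Theorem 1 is thus optimal up to the factor $\log^3n$.

## 5 Size of merged diagrams for maximum cut

This section shows that Theorem 1 has no converse, even for a constant level and for diagrams that are not ordered. The instances are expanding graphs made of small cliques. The LP can use all the cliques at once, whereas a short stretch of a path in a diagram meets most cliques in at most one vertex.

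**Theorem 2** *For every integer $q\ge3$ and every $\varepsilon>0$ there is $c>0$ such that the following holds for infinitely many $n$. There is a regular multigraph on $n$ vertices, with $M$ edges and degree independent of $n$, whose cut function $f$ satisfies*

$$\mathrm{SA}_q(f)\le\Big(\frac12+\frac1{2(q-1)}\Big)M,$$

*while every merged DD for $f$ with $r=\kappa=2$ and at most $2^{cn}$ nodes has $z(B)\ge(1-\varepsilon)M$.*

Put $t=\lceil64/\varepsilon\rceil$ and $\Delta=t(q-1)$. Given $t$ partitions of $[n]$ into blocks of size $q$, form a $\Delta$-regular multigraph by placing a clique on every block. For $R\subseteq[n]$, call an edge $ij$ with $i\in R$ *private* if $j\notin R$ and it is the only edge between $j$ and $R$. The next lemma is a routine expansion estimate.

**Lemma 10** *There is an integer $\ell$ such that, for every $n$ divisible by $q\ell$ and for $s=n/\ell$, the partitions can be chosen with the following property. For every $R$ with $|R|\le s$, at most $4qs$ of the edge ends at $R$ belong to edges that are not private.*

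*Proof* Enlarging $R$ cannot make an edge at $R$ private, so it suffices to treat $|R|=s$. Choose the partitions independently and uniformly, with $\ell\ge2q$.

In each partition, repeatedly take a vertex of $R$ whose block is not yet known, and reveal its $q-1$ partners one at a time. This takes at most $\Delta s$ draws in total. Call a draw a *collision* if it falls in $R$ or on a vertex drawn earlier. Given the past, a draw is a collision with probability at most

$$\frac{(\Delta+1)s}{n-qs}\le\frac{2(\Delta+1)}{\ell}.$$

There are at most $(e\ell)^s$ sets $R$. The probability that one of them has at least $2s$ collisions is therefore at most

$$(e\ell)^s\,2^{\Delta s}\Big(\frac{2(\Delta+1)}{\ell}\Big)^{2s},$$

which is less than 1 when $\ell$ is large enough.

Suppose that $R$ has fewer than $2s$ collisions. Each collision wastes one draw, and it cancels $q-1$ further draws if it falls in $R$. So $R$ has at least $(\Delta-2q)s$ neighbours outside $R$. A neighbour that is not on a private edge receives at least two edges from $R$. The number of private edges is thus at least $2(\Delta-2q)s-\Delta s=(\Delta-4q)s$. □

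*Proof of Theorem 2* Take the multigraph of Lemma 10, so that $\|f\|=M=\Delta n/2$. A cut contains at most $q^2/4$ of the $\binom q2$ edges of each clique. This gives the bound on $\mathrm{SA}_q(f)$.

Let $m$ be the level-2 pseudo-distribution that is uniform on $\{01,10\}$ for every pair of vertices. Then $\langle m,f\rangle=M$. Draw $x$ uniformly from $\{0,1\}^n$ and follow its path in $B$. Cut this path into at most $\ell$ segments of at most $s$ arcs each.

Consider a segment from $u$ to $u'$, and let $R=R(u,u')$. For $i\in R$, let $y^i$ be the assignment that equals $x_i$ at $i$ and $1-x_i$ elsewhere. Say that $i$ *owns* the scope $\{i\}$, and also the scopes $\{j\}$ and $\{i,j\}$ for each private edge $ij$. No scope has two owners.

Let $\mu_T$ be the point mass at $y^i_T$ if $i$ owns $T$, and let $\mu_T=m_T$ if $T$ has no owner. The family $\mu$ need not be consistent, but $\langle\mu,g\rangle=\sum_T\langle\mu_T,g_T\rangle$ is still linear and monotone in $g$.

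Let $a$ be the arc of the segment that branches on $i$, and let $p^a$ be its increment. By Lemma 3(c), $v(a)+p^a(y^i)\ge0$. By Lemma 3(a), the table $p^a_T$ is constant unless $T$ is $\{i\}$, or is $\{j\}$ or $\{i,j\}$ for a neighbour $j$. In the last two cases its oscillation is at most the multiplicity of $ij$. Replacing $y^i$ by $\mu$ therefore loses at most 2 for each non-private edge at $i$. Summing over the segment and using Lemma 3(b), we obtain

$$v(\text{segment})+\langle\mu,p^{uu'}\rangle\ge-8qs. \tag{3}$$

If $i$ owns $T$, the average of $\mu_T$ over the two values of $x_i$ is $m_T$. Hence

$$\langle\mu-m,p^{uu'}\rangle=\sum_{i\in R}(2x_i-1)\gamma_i^{uu'}, \tag{4}$$

where the coefficients depend only on $(u,u')$. We have $\omega(R,\{i\})\le5\Delta/2$, and each of the at most $2\Delta$ other scopes $T$ owned by $i$ has $\omega(R,T)=1$. Thus $|\gamma^{uu'}_i|\le3\Delta$.

Let $\Lambda(x)$ be the maximum of the right-hand side of (4) over all pairs $(u,u')$ with $|R(u,u')|\le s$. The pairs with $u=u'$ show that $\Lambda\ge0$. By Lemma 4, $\mathbb E\Lambda\le6\Delta\sqrt{s\ln S}$.

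Now sum (3) over the segments, and use (4) to replace $\mu$ by $m$. If the path ends at the leaf $u^*$, then by Lemma 3(a) the terms $\langle m,p^{uu'}\rangle$ add up to at most $\langle m,g^{u^*}-f\rangle\le\beta(u^*)-M$. Therefore $z(B)\ge M-8qn-\ell\Lambda(x)$. Taking expectations gives

$$\frac{z(B)}{M}\ge1-\frac{16q}{\Delta}-12\sqrt{\frac{\ell\ln S}{n}} .$$

Here $16q/\Delta\le32/t\le\varepsilon/2$. The last term is at most $\varepsilon/2$ when $S\le2^{cn}$ with $c=\varepsilon^2/(576\,\ell)$. □

## 6 Branch-and-bound and bound tightening

### 6.1 Branch-and-bound

The algorithm of [7] keeps a pool of subproblems. Each is an exact node, stored with the value of the longest path to it. Processing a subproblem means compiling a relaxed DD rooted there. If the resulting bound exceeds the incumbent, the nodes of an exact cutset of that DD join the pool. We assume that all these relaxed DDs are merged DDs.

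A whole run can then be written as one merged DD. Whenever a subproblem is processed, replace its outgoing arcs by the diagram compiled for it. Condition (1) concerns one arc at a time, so the result is a merged DD, though it need not be ordered. Its size is at most the total number of nodes compiled.

Take any root–leaf path in this diagram, and let $u$ be the last processed subproblem on it. The part before $u$ has at most the value stored with $u$, and the rest lies in the diagram compiled for $u$. If $u$ was pruned, the value of the path is at most the incumbent. Otherwise the path meets an unprocessed cutset node, and its value is at most the bound attached to that node. The bound of the combined diagram is thus at most the bound proved by the run.

Theorems 1 and 2 therefore apply to entire runs, with $S$ the number of nodes compiled. In particular, on the instances of Theorem 2 the algorithm needs $2^{\Omega(n)}$ nodes to prove any bound below $(1-\varepsilon)M$, whatever its widths, orderings and merging heuristics. Theorem 1 gives lower bounds even if subproblems may be closed by very strong LPs.

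**Corollary 1** *Fix $0<\eta<1/16$, and let $\alpha$, $f$ and $M$ be as in Lemma 9. Let $B$ be a merged DD for $f$ with $r=3$, leaf level $\kappa\le\alpha n/2$ and $z(B)\le(1-\eta)M$. Then $\log S=\Omega\big((n/\log^3n)^{1/7}\big)$. If $B$ is ordered, then $\log S=\Omega(n/\log^3n)$.*

*Proof* Apply Theorem 1 with $\varepsilon=\eta/2$, and note that $\|f\|\le M$. If the level required were at most $\lfloor\alpha n\rfloor$, we would have $z(B)\ge(1-\eta/2)M$. □

### 6.2 Packing problems and cuts

Let $\mathcal E$ be a family of *conflict sets*, each of size between 2 and $r$, with every variable in at most $\Delta\ge1$ of them. A vector $x\in\{0,1\}^n$ is feasible if it is not all ones on any conflict set. The goal is to maximize $c\cdot x$, where $c\ge0$. A binary packing program with bounded row and column sizes takes this form when the minimal covers of its rows are listed and the variables forced to zero are removed.

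Let $P_K\subseteq[0,1]^n$ be the level-$K$ Sherali–Adams polytope. It consists of the vectors of marginals of those level-$K$ pseudo-distributions that violate each conflict set with probability zero.

A *packing diagram* has free sets and branching variables as before, and all its paths end at a terminal with no free variables. Each node $u$ stores a family $\mathcal E(u)$ of residual conflict sets, and the root stores $\mathcal E$. At a node that branches on $i$:

- the 0-arc has value 0, and leads to a node that stores a subfamily of $\{T\in\mathcal E(u):i\notin T\}$;
- the 1-arc exists exactly when $\{i\}\notin\mathcal E(u)$. It has value $c_i$, and leads to a node that stores a subfamily of $\{T\setminus\{i\}:T\in\mathcal E(u)\}$.

For independent sets, the singletons in $\mathcal E(u)$ are the vertices that can no longer be chosen. The usual merge [6, 7] intersects the stored families.

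**Theorem 3** *There is a constant $C'_r$ with the following property. Let $0<\varepsilon\le1$ and $K\ge C_r'\,\Delta^4\varepsilon^{-2}\log^3n\,\log^7(2S)$. Then every packing diagram $B$ of size at most $S$ and every $c\ge0$ satisfy*

$$\max_{x\in P_K}c\cdot x\le(1+\varepsilon)\,z(B).$$

*For ordered diagrams, $\log(2S)$ may replace $\log^7(2S)$.*

*Proof* Put $c_T=\max_{j\in T}c_j$. Give node $u$ the state

$$g^u(x)=\sum_{j\in F(u)}c_jx_j-\sum_{T\in\mathcal E(u)}c_T\prod_{j\in T}x_j,$$

with each term placed in the table of its scope. Let $f$ be the state of the root.

Since $c_{T\cup\{i\}}\ge c_T$, every existing arc has $\delta_T(a)\le0$ for all $T$, and so satisfies (1). Where a 1-arc is missing, add one of value 0 parallel to the 0-arc. It also has $\delta_T(a)\le0$, and $g^u_{\{i\}}(1)=0$ at that node. We obtain a merged DD for $f$ with the same bound.

We have $\max_{P_K}c\cdot x\le\mathrm{SA}_K(f)$ and $\|f\|\le(\Delta+1)\sum_jc_j$. Choose one pair from each conflict set. These pairs form a graph of maximum degree at most $\Delta$, which has a proper colouring with $\Delta+1$ colours. Each colour class is feasible, so $z(B)\ge\sum_jc_j/(\Delta+1)$. Hence $\|f\|\le(\Delta+1)^2z(B)$. Now apply Theorem 1 with $\varepsilon/(\Delta+1)^2$ in place of $\varepsilon$. □

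Neither $P_K$ nor the solution set of a packing diagram depends on $c$. The theorem therefore covers all cuts with nonnegative coefficients that are drawn from such diagrams, however many diagrams and orderings are used.

**Corollary 2** *For $K$ as in Theorem 3, the polytope $(1+\varepsilon)^{-1}P_K$ satisfies every inequality $c\cdot x\le c_0$ with $c\ge0$ that is valid for the solutions of some packing diagram of size at most $S$.*

Some dependence on $\Delta$ is necessary. The independent sets of a complete graph have an exact diagram of width 2, whereas $P_K$ contains the vector with all entries $1/K$; see also [11].

### 6.3 Longest path trimming

The trimming procedure of Bergman and Cire [5] repeatedly removes one infeasible solution from a relaxed diagram.

**Corollary 3** *Suppose that $j$ infeasible solutions are trimmed from an ordered packing diagram $B$ of size $S$. The resulting bound obeys the ordered case of Theorem 3, with $S+jn$ in place of $S$.*

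*Proof* Assume $j\ge1$. Create a new node for each feasible proper prefix of a trimmed solution, and let it store its exact residual family. The empty prefix is the new root. An arc from a new node leads to the new node of the extended prefix, if there is one. Otherwise it leads to the node of $B$ reached by that prefix. That node exists because the prefix is feasible, and it stores a subfamily of the exact residual family.

This defines an ordered packing diagram of size at most $S+jn$. Its solutions are solutions of $B$, and none of them is a trimmed one. Its bound is therefore at most the bound obtained by trimming. □

## 7 Conclusions

For objectives of bounded arity, the bound of a merged decision diagram is matched, up to a small fraction of the total weight, by a Sherali–Adams level that is polylogarithmic in $n$ and in the size of the diagram. In the other direction, matching a constant level can require diagrams of exponential size.

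The comparison concerns the strength of bounds, and the LP may be far more expensive to solve than the diagram is to compile. It also does not cover exact optimality, states that summarize global constraints, or multiplicative guarantees under dense hard constraints. Sections 4.4 and 6.2 show that diagrams have a real advantage in the first and last of these settings.

Two questions remain open. One is whether the factor $\log^3n$ in Theorem 1 can be removed. The other is whether the dependence on $\log S$ can be made linear for diagrams that are not ordered.
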